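# The Possible Spectral Boundaries of Block Structured Gaussian Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large ecological and economic models in which each unit carries $M$ variables lead to random matrices made of correlated $M\times M$ blocks. Patil, Aguirre-López and Bouchaud derived equations for the spectral boundary of such matrices and asked which shapes can arise. We answer this question for real Gaussian entries, allowing any finite $M$, any mean diagonal block, and possibly singular covariances. Once the right branch is selected, the equations define a set $\Sigma$, which is the limit of the pseudospectra. We prove that the sets $\Sigma$ are exactly the nonempty compact semialgebraic sets symmetric about the real axis. For each of these sets we construct an ensemble, using one real Ginibre matrix and its transpose, whose eigenvalues fill precisely that set in the limit.

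## I. INTRODUCTION

May's argument [1] ties the stability of a large ecosystem to the position of the eigenvalues of a random matrix. Independent interactions give a disc, and correlations between reciprocal interactions give an ellipse [2]. When each species lives on several patches [3], or each economic agent adjusts several variables, the entries become blocks. Patil, Aguirre-López and Bouchaud [4] considered real Gaussian matrices $R_N$, made of $N\times N$ blocks of size $M\times M$, with

$$\mathbb E\,R^{\alpha\beta}_{ij}=\delta_{ij}\mu_{\alpha\beta},\tag{1}$$

$$NM\operatorname{Cov}\big(R^{\alpha\beta}_{ij},R^{\alpha'\beta'}_{kl}\big)=\Psi^{\alpha'\beta'}_{\alpha\beta}\delta_{ik}\delta_{jl}+\Upsilon^{\alpha'\beta'}_{\alpha\beta}\delta_{il}\delta_{jk}.\tag{2}$$

Equation (2) defines a covariance when the $M^2\times M^2$ matrices $\Psi\pm\Upsilon$ are symmetric and positive semidefinite. We allow them to be singular, as they are in the two-island model of [4].

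The central result of [4] is a pair of equations for the spectral boundary, obtained by a saddle point calculation. Their numerical solutions form a zoo of shapes, and the authors ask for a theory of its extent.

Much is known about computing the spectrum of a given model. Alt, Erdős, Krüger and Nemish [5] confine the eigenvalues of Kronecker matrices to a self-consistent pseudospectrum. Erdős, Krüger and Renfrew [6] locate the spectrum of elliptic-type matrices through a Dyson equation with a stability condition. Miyagawa [7] obtains spectral radius criteria for polynomials in free circular variables. Collins, Kitagawa, Miyagawa, Yuan and Zhong [8] prove convergence of the eigenvalue distribution and of the spectrum for all polynomials in GUE matrices. Han [9] extends the first of these statements to non-Gaussian entries. Block matrices and random matrix polynomials are also studied in [10, 11].

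On the question of which shapes occur, the closest result we know is local. Alt and Krüger [12] classify the edge singularities of a class of deformed circular models and show that each type occurs.

Here we give a global classification for the ensemble (1)–(2). Recall that a planar set is *semialgebraic* if it is a finite Boolean combination of sets defined by real polynomial inequalities. We show that the boundary equations always describe a nonempty compact semialgebraic set symmetric about the real axis, and that they obey no other constraint. Every such set is obtained exactly at a finite $M$.

Section II A states the theorem. Sections II B–II D build the pieces from which a spectrum is assembled. Section III A completes the classification, and Section III B shows which features of the covariance it requires. The longer proofs are in the appendices.

## II. METHODS

### A. The boundary equations for $N\to\infty$

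Let $G,G_1,G_2,\dots$ be independent real Ginibre matrices, with i.i.d. centred Gaussian entries of variance $1/N$. Every ensemble (1)–(2) can be written as

$$R_N=\mu\otimes 1+\sum_k\big(A_k\otimes G_k+B_k\otimes G_k^T\big),\tag{3}$$

with finitely many real $M\times M$ matrices $A_k,B_k$, and conversely. Indeed, viewing matrices as vectors of length $M^2$, it suffices to solve $(\Psi\pm\Upsilon)/M=\sum_k(A_k\pm B_k)(A_k\pm B_k)^T$.

On complex $M\times M$ matrices define

$$\mathcal U[q]=\sum_k(A_kqB_k+B_kqA_k),\qquad \mathcal T_q[v]=\sum_k q\,(A_kvA_k^*+B_kvB_k^*)\,q^* .$$

The first map encodes $\Upsilon$ and the second encodes $\Psi$. After transposing $q$, the boundary equations of [4] are

$$(\omega-\mu-\mathcal U[q])\,q=1,\tag{4}$$

$$\det(\mathrm{id}-\mathcal T_q)=0.\tag{5}$$

These equations need a selection rule. For example, take $M=2$, let $\mu$ be the rotation by $\pi/2$, and take a single pair $A=B=1/\sqrt2$. The eigenvalues fill the two segments $[-2,2]\pm i$. For real $\omega$, choose $q_1$ with $q_1+1/q_1=\omega-i$. In an eigenbasis of $\mu$, the matrix $q=\operatorname{diag}(q_1,1/\bar q_1)$ solves (4) and (5). So the equations hold on the whole real axis, which misses the spectrum.

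Let $r(q)$ be the spectral radius of $\mathcal T_q$, and define

$$\Sigma=\{\omega\in\mathbb C:\ \text{Eq. (4) has no solution with } r(q)<1\}.$$

**Theorem.**

*(a) For every ensemble (1)–(2), almost surely, the least singular value of $\omega-R_N$ converges locally uniformly to a continuous function with zero set $\Sigma$, and every neighbourhood of $\Sigma$ contains all the eigenvalues for large $N$. At all but finitely many points of $\partial\Sigma$, Eq. (4) has a solution with $r(q)=1$. Every solution with $r(q)=1$ satisfies (5), and none exists for $\omega\notin\Sigma$.*

*(b) A set $K\subset\mathbb C$ is the set $\Sigma$ of some ensemble (1)–(2), with some finite $M$, if and only if it is nonempty, compact, semialgebraic and symmetric about the real axis.*

*(c) For each such $K$ there are real matrices $\mu,A,B$ for which*

$$R_N=\mu\otimes1+A\otimes G+B\otimes G^T\tag{6}$$

*has $\Sigma=K$ and, almost surely, the following two properties. Its spectrum converges to $K$ in Hausdorff distance, and its eigenvalue distribution converges weakly to a deterministic measure with support $K$. One can take $A=B$ if and only if $K$ has empty interior.*

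Parts (b) and (c) are the new results. Part (a) is a rigorous form of the result of [4], and its proof in Appendix A uses known methods [6, 7, 16].

That appendix allows complex $\mu,A_k,B_k$, with the $G_k$ still real. It also shows that

$$\Sigma=\operatorname{spec}x,\qquad x=\mu\otimes1+\sum_k(A_k\otimes c_k+B_k\otimes c_k^*),\tag{7}$$

where the $c_k$ are free circular elements in a von Neumann algebra with faithful trace $\tau$. We use complex coefficients until the end of Section III A.

### B. Blocks of size one

Let $c$ be circular, and let $\mathcal N$ be the set of $(a,b)\in\mathbb C^2$ for which $1-ac-bc^*$ is not invertible. Apply (7) with $M=1$ and $q=1/m$. It shows that $(a,b)\in\mathcal N$ exactly when both roots of $m^2-m+2ab=0$ satisfy $|m|^2\le|a|^2+|b|^2$.

Now write

$$a=\frac{f}{\sqrt2\,(1+fg)},\qquad b=\frac{g}{\sqrt2\,(1+fg)}.\tag{8}$$

The roots are $1/(1+fg)$ and $fg/(1+fg)$. Hence $(a,b)\in\mathcal N$ exactly when

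$$|f|^2+|g|^2\ \ge\ 2\max\big(1,|fg|^2\big).\tag{9}$$

Strict inequality puts $(a,b)$ in the interior of $\mathcal N$. The excluded values $fg=-1$ also satisfy (9).

Formula (8) is unchanged by $(f,g)\mapsto(1/g,1/f)$. So if $|f|,|g|<1$, or if $1<|f|,|g|\le\infty$, then $(a,b)$ is finite and lies outside $\mathcal N$.

### C. From a Riemann surface to a block matrix

Larger blocks allow $a$ and $b$ to be algebraic functions of $\omega$. The next lemma combines two classical devices: the direct image of a spectral curve [13] and the realisation of rational transfer functions [14].

**Lemma 1.** *Let $z,a,b$ be meromorphic functions on a compact connected Riemann surface $Z$. Assume that $z$ is nonconstant and that $za,zb$ are holomorphic at the poles of $z$. Let $E\subset Z$ consist of the poles of $a$ and $b$ and the points where $(a,b)\in\mathcal N$, and assume $E\neq\emptyset$. Then there are complex matrices $\mu,A,B$ for which (6) has $\Sigma=z(E)$ and, for $\omega$ outside a fixed finite set,*

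$$\det(\omega-R_N)=\det(\omega-\mu)^N\prod_{z(p)=\omega}\det\big(1-a(p)G-b(p)G^T\big).\tag{10}$$

*If $a=b$, one can take $A=B$.*

*Proof.* At the poles of $z$ we have $a=b=0$, so $z(E)\subset\mathbb C$. Pick $\omega_0\in z(E)$. Let $P\subset z(E)$ consist of $\omega_0$ and the images of the poles of $a$ and $b$.

Put $w=1/(z-\omega_0)$. The ring $\mathcal O$ of meromorphic functions with poles only above $\omega_0$ is the integral closure of $\mathbb C[w]$. It is therefore a free $\mathbb C[w]$-module of rank $\deg z$. In a basis of this module, multiplication by a meromorphic function $u$ is a matrix $\hat u(\omega)$ of rational functions.

Suppose $u$ has no pole above a point $\omega\ne\omega_0$ of the Riemann sphere. Then $u$ is an element of $\mathcal O$ divided by a polynomial in $w$ that does not vanish at $\omega$. Thus $\hat u$ is regular at $\omega$, and $\hat u(\omega)$ is multiplication by $u$ on

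$$\mathcal O/(w-w(\omega))\ \cong\prod_{z(p)=\omega}\mathbb C[t]/(t^{e_p}),$$

where $e_p$ is the ramification index. All these operators are simultaneously triangular, with the values $u(p)$ on the diagonal.

It follows that $\hat a,\hat b$ have poles only in $P$. They vanish at infinity, by the same argument applied to $za,zb$. Each term of their partial fraction expansions is an entry of the resolvent of a Jordan block. Hence

$$\hat a(\omega)=V(\omega-\mu)^{-1}A_0,\qquad \hat b(\omega)=V(\omega-\mu)^{-1}B_0$$

for constant matrices with $\operatorname{spec}\mu\subset P$, and with $A_0=B_0$ if $a=b$. Set $A=A_0V$ and $B=B_0V$. Add to $\mu$ a diagonal summand listing $P$, padding $V,A_0,B_0$ with zeros. This ensures $P\subset\Sigma$.

The operators $1-XY$ and $1-YX$ are invertible together. For $\omega\notin P$, it follows that $\omega-x$ is invertible exactly when $1-\hat a(\omega)\otimes c-\hat b(\omega)\otimes c^*$ is. A triangular matrix over a finite von Neumann algebra is invertible exactly when its diagonal entries are. This gives $\Sigma=z(E)$. The same steps with determinants give (10). ∎

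We also need the eigenvalues to fill the set. The next lemma is proved in Appendix B.

**Lemma 2.** *In Lemma 1, suppose that $\{p\in E:|a(p)|=|b(p)|\}$ has zero area. Then the eigenvalue distribution converges almost surely to a deterministic measure $\rho$. If $b/a$ is nonconstant, then $z(p)\in\operatorname{supp}\rho$ whenever $(a(p),b(p))$ is an interior point of $\mathcal N$ with $|a(p)|\ne|b(p)|$.*

### D. Arcs and wedges

Write $S\prec S'$ if there is a model (6), with complex coefficients, whose eigenvalue distribution converges almost surely to a deterministic $\rho$ with

$$S\subset\operatorname{supp}\rho\subset\Sigma\subset S'.$$

The middle inclusion always holds, by part (a). Direct sums show that the relation is preserved by finite unions. It is also preserved by translating, rotating or conjugating both sets. Finally, $\{\omega\}\prec\{\omega\}$ for every point.

**Lemma 3.** *Let $1\le n\le m$ be integers. Let $\phi(t)=O(t^n)$ be a convergent real power series that is algebraic over $\mathbb R(t)$. Put*

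$$\gamma(t)=t^n+i\phi(t),\qquad W(\delta)=\{\gamma(t)+ivt^m:\ t,v\in[0,\delta]\}.$$

*For every sufficiently small $\delta>0$ there is $\delta'>0$ such that*

*(i) $\gamma([0,\delta'])\prec\gamma([0,\delta])$, by a model with $A=B$;*

*(ii) $W(\delta')\prec W(\delta)$.*

The proof is in Appendix C. The difficulty in (ii) is that the spectrum must have $\gamma$ as an exact edge and must never cross it.

The Riemann–Roch theorem first gives a spectrum made of short pieces of $\gamma$. A double cover opens each piece into a circle. We then perturb $f$ and $g$ by a small function $F$ that is real on these circles. Where $F>0$, condition (9) describes a thin strip with one edge exactly on the circle. Where $F<0$, its solutions move to the opposite side of the circle. Projecting back folds these two sides onto the same side of $\gamma$.

## III. RESULTS

### A. The complete zoo

We now prove parts (b) and (c).

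*Necessity.* By (7), $\Sigma$ is nonempty and compact. Its definition is a first-order formula in the real and imaginary parts of $\omega$, $q$ and the eigenvalues of $\mathcal T_q$. It is therefore semialgebraic, by the Tarski–Seidenberg theorem [15]. For real coefficients, $(\omega,q)\mapsto(\bar\omega,\bar q)$ preserves (4) and $r(q)$, so $\Sigma$ is symmetric.

If $A=B$ in (6), then $\Sigma=\bigcup_{s\in[-2\sqrt2,2\sqrt2]}\operatorname{spec}(\mu+sA)$. This set has dimension at most one, and hence empty interior.

*Sufficiency.* Let $K$ be nonempty, compact and semialgebraic. We show that $K\prec K$. By compactness, it is enough to find for each point of $K$ a relative neighbourhood $S$ with $S\prec K$.

Move the point to $0$ and write $\omega=\omega_x+i\omega_y$. Four rotated copies of

$$S_\delta=\{|\omega_y|\le\omega_x\le\delta\}$$

cover a neighbourhood of $0$. It therefore suffices to prove $K\cap S_\delta\prec K$ for some $\delta>0$.

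For small $\delta$, cylindrical decomposition [15] writes $K\cap S_\delta$ as the union of $\{0\}$ and finitely many sets of the forms

$$\omega_y=\Phi(\omega_x)\qquad\text{or}\qquad\Phi_0(\omega_x)\le\omega_y\le\Phi_1(\omega_x),\qquad 0<\omega_x\le\delta .$$

The functions are continuous, semialgebraic and bounded in modulus by $\omega_x$, and $\Phi_0<\Phi_1$. By Puiseux's theorem, a substitution $\omega_x=t^n$ turns all of them, near $0$, into convergent algebraic power series that are $O(t^n)$.

Lemma 3(i) handles an initial portion of each graph.

Consider a band, with series $\phi_0,\phi_1$. Their difference $\phi_1-\phi_0$ is $t^m$ times a series with positive constant term, where $m\ge n$. Parametrise the band by

$$t^n+i\phi_u(t),\qquad \phi_u=(1-u)\phi_0+u\phi_1,\qquad 0\le u\le1 .$$

For $u_*<1$, apply Lemma 3(ii) to $\phi_{u_*}$, with a wedge small enough to lie in the band. This covers all sufficiently small $t\ge0$ and all $u$ in a right neighbourhood of $u_*$. For $u_*>0$, the mirror image of the lemma covers a left neighbourhood in the same way. Finitely many of these intervals cover $[0,1]$, so an initial portion of the whole band is $\prec K$.

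This proves $K\prec K$, so some model has $\operatorname{supp}\rho=\Sigma=K$. Weak convergence puts eigenvalues near every point of $K$, and part (a) excludes eigenvalues away from $K$. This is Hausdorff convergence. If $K$ has empty interior there are no bands, and the model has $A=B$.

Finally, replace each coefficient matrix $H$ by

$$\begin{pmatrix}\operatorname{Re}H&-\operatorname{Im}H\\ \operatorname{Im}H&\operatorname{Re}H\end{pmatrix},$$

with entrywise real and imaginary parts. A unitary independent of $H$ conjugates this matrix to $H\oplus\bar H$. The resulting real model has the same properties for $K\cup\bar K$, which is $K$ when $K$ is symmetric. ∎

### B. What a square requires

A filled square centred at $0$, with sides parallel to the axes, is thus a limiting spectrum. Producing it requires both reciprocal correlations and a singular covariance. Neither can be dropped from part (b).

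**Proposition.** *(i) If $\Upsilon=0$, then $\partial\Sigma$ meets every straight line in a finite set.*

*(ii) If $\Psi\pm\Upsilon$ are both positive definite, then $\Sigma$ has no convex corner. That is, near no point $\omega_0\in\Sigma$ is it contained in a sector with vertex $\omega_0$ and angle less than $\pi$.*

*Proof.* (i) Equation (4) gives $q=(\omega-\mu)^{-1}$. Along a line, the left side of (5) is a rational function of the real parameter and tends to $1$ at infinity. It has finitely many zeros, and part (a) applies.

(ii) We use the familiar description of a circular deformation by a level set (cf. [12, 19]). For small $\epsilon>0$, replacing $\Psi$ by $\Psi-M\epsilon\,1$ gives another ensemble, with operator $x_0$ and the same equation (4). The two maps $\mathcal T$ are related by $\mathcal T_q[v]=\mathcal T^0_q[v]+\epsilon\, qq^*\operatorname{Tr}v$.

Put $S(q)=\sum_{n\ge0}\operatorname{Tr}(\mathcal T_q^0)^n[qq^*]$. Expanding the powers of $\mathcal T_q$ gives

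$$\sum_{n\ge0}\operatorname{Tr}\mathcal T_q^n[qq^*]=\sum_{j\ge0}\epsilon^jS(q)^{j+1}.$$

By (A1), a solution of (4) has $r(q)<1$ exactly when $S(q)<1/\epsilon$. By (A2), a finite $S(q)$ equals $\Lambda(\omega):=\|(\omega-x_0)^{-1}\|_2^2$.

Approach $\omega_0\in\partial\Sigma$ from outside $\Sigma$. The solutions with $r(q)<1$ stay bounded, since $\operatorname{Tr}qq^*\le S(q)$. By Fatou's lemma, a limit has $S(q)\le1/\epsilon$. Thus $\omega_0\notin\operatorname{spec}x_0$, and near $\omega_0$ we have $\Sigma=\{\Lambda\ge\Lambda(\omega_0)\}$.

The function $\Lambda$ is smooth there, with $\partial\bar\partial\Lambda=\|(\omega-x_0)^{-2}\|_2^2>0$. If $\nabla\Lambda(\omega_0)\ne0$, then $\Sigma$ contains an initial segment of every ray into an open half-plane. Otherwise the Hessian has a positive direction, and $\Sigma$ contains initial segments of two opposite rays. Both cases exclude a convex corner. ∎

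## IV. DISCUSSION

The class of shapes described by the boundary equations of [4] is as large as algebra and reflection symmetry permit. It includes sets with corners, cusps of any order, holes, attached arcs and isolated points. All of them occur for the Jacobian of a linear system with a single random interaction matrix,

$$\dot y_i=\mu y_i+\sum_j(G_{ij}A+G_{ji}B)\,y_j,\qquad y_i\in\mathbb R^M .$$

Several questions remain. Our construction uses compactness and gives no bound on $M$ in terms of $K$. We have not classified the shapes obtained with $\mu=0$, with $\Upsilon=0$, or with an invertible covariance.

For an arbitrary ensemble (1)–(2), we have identified $\Sigma$ as the limiting pseudospectrum. We have proved that the eigenvalues fill it only for the ensembles constructed here. The corresponding statement for polynomials in GUE matrices is proved in [8].

## Appendix A: The selection rule

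### 1. The spectrum of $x$

The Fock space method used here follows [7]. Write $x=\mu\otimes1+\sum_jH_j\otimes s_j$, where the $s_j$ are free semicircular elements and

$$H_{2k-1}=(A_k+B_k)/\sqrt2,\qquad H_{2k}=i(A_k-B_k)/\sqrt2 .$$

Then $\mathcal U[q]=\sum_jH_jqH_j$ and $\mathcal T_q[v]=\sum_jqH_jvH_j^*q^*$.

A solution $q$ of (4) is invertible. A positive map has norm equal to the norm of its value at the identity. Therefore

$$r(q)<1\iff\sum_{n\ge0}\operatorname{Tr}\mathcal T_q^n[qq^*]<\infty,\tag{A1}$$

and in that case the terms decay exponentially.

Take the Fock space with orthonormal basis $e_w$ indexed by words. Realise $s_j=\ell_j+\ell_j^*$, where $\ell_je_w=e_{jw}$. Put $L=\sum_j H_j\otimes\ell_j$ and $L'=\sum_j H_j\otimes\ell_j^*$. Since $L'qL=\mathcal U[q]$, every solution of (4) gives

$$\omega-x=(1-L'q)\,q^{-1}(1-qL).$$

The products of $n$ creation operators are isometries with orthogonal ranges. So $\|(qL)^n\|^2$ and $\|(L'q)^n\|^2$ are at most $\|q^{-1}\|^2\operatorname{Tr}\mathcal T_q^n[qq^*]$. If $r(q)<1$, all three factors are invertible. Moreover, $q$ is then the $e_\emptyset$ component of $(\omega-x)^{-1}(1\otimes e_\emptyset)$. In particular, a solution with $r(q)<1$ is unique.

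Conversely, suppose $\omega-x$ is invertible. Write

$$(\omega-x)^{-1}(1\otimes e_\emptyset)=\sum_w\xi_w\otimes e_w,\qquad q=\xi_\emptyset .$$

Apply $\omega-x$ and keep the words ending in $j$. This gives

$$(\omega-x)\sum_w\xi_{wj}\otimes e_w=H_jq\otimes e_\emptyset,$$

so $\xi_{wj}=\xi_wH_jq$. The equation for the empty word is now (4). Also,

$$\|(\omega-x)^{-1}\|_2^2=\sum_w\operatorname{Tr}\xi_w\xi_w^*=\sum_{n\ge0}\operatorname{Tr}\mathcal T_q^n[qq^*],\tag{A2}$$

where $\|\cdot\|_2$ refers to $\operatorname{Tr}\otimes\tau$. The sum is finite, so $r(q)<1$. This proves (7).

### 2. Proof of part (a)

Schultz [16] proved strong convergence for independent real symmetric and imaginary antisymmetric Gaussian matrices. That is, almost surely, the norm and normalised trace of every polynomial in them converge to those of the same polynomial in free semicircular elements. This extends to polynomials with matrix coefficients [17].

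Apply it to $(G_k+G_k^T)/\sqrt2$ and $(G_k-G_k^T)/(i\sqrt2)$. Then $\|R_N\|$ is bounded. Taking the norm of $C-(\omega-R_N)^*(\omega-R_N)$, for a large constant $C$, shows that the least singular value of $\omega-R_N$ converges to that of $\omega-x$.

These functions are 1-Lipschitz in $\omega$, so the convergence is locally uniform. In a finite von Neumann algebra, an operator that is bounded below is invertible. The limit therefore vanishes exactly on $\Sigma$, and the statement about eigenvalues follows.

The complement of $\Sigma$ is semialgebraic, so it has finitely many components. On each component, the solution $q(\omega)$ with $r(q)<1$ is holomorphic and semialgebraic. Each entry satisfies a polynomial equation over $\mathbb C[\omega]$ on a horizontal segment, and hence on the whole component. So $q$ is bounded near every point except finitely many zeros of the leading coefficients.

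At any other point of $\partial\Sigma$, a limit of $q(\omega)$ solves (4) with $r(q)\le1$. Since the point lies in $\Sigma$, we get $r(q)=1$. By the Perron–Frobenius theorem, the spectral radius of a positive map is an eigenvalue. So $r(q)=1$ implies (5).

Finally, let $q$ solve (4) with $r(q)=1$. For $0<t<1$, the matrix $tq$ solves (4) with a different mean $\mu_t$, where $\mu_t\to\mu$ as $t\to1$. It has $r(tq)=t^2<1$, so it is the $e_\emptyset$ component of the corresponding resolvent. If $\omega-x$ were invertible, we could let $t\to1$ and conclude that $r(q)<1$. Hence $\omega\in\Sigma$. ∎

## Appendix B: Counting eigenvalues

### 1. Convergence of the scalar determinant

Fix $(a,b)$ and put $Q=1-aG-bG^T$. We claim that, almost surely,

$$\tfrac1N\log|\det Q|\longrightarrow\Pi(a,b):=\tau\big(\log|1-ac-bc^*|\big)\tag{B1}$$

if $(a,b)\notin\mathcal N$ or $|a|\ne|b|$. The first case follows from strong convergence, so assume $|a|\ne|b|$.

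*The least singular value.* We use the scalar case of Han's logarithmic derivative argument [9]. The determinant is a nonzero polynomial, of degree at most two in each entry $G_{ij}$. Given the other entries, its logarithmic derivative in $G_{ij}$ is at most $2$ divided by the distance from $G_{ij}$ to the roots. It therefore exceeds $N^4$ in modulus with probability $O(N^{-7/2})$.

This derivative equals $-a(Q^{-1})_{ji}-b(Q^{-1})_{ij}$. Since $a^2\ne b^2$, a union bound and the Borel–Cantelli lemma give $\|Q^{-1}\|=O(N^5)$ almost surely.

*The other small singular values.* Let

$$v(\eta)=\frac\eta N\operatorname{Tr}(Q^*Q+\eta^2)^{-1},\qquad \eta_N=N^{-1/10},$$

and consider

$$H=\begin{pmatrix}0&Q\\Q^*&0\end{pmatrix}=H_0\otimes1-\Theta\otimes G-\Theta^*\otimes G^T,\qquad H_0=\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad\Theta=\begin{pmatrix}0&a\\\bar b&0\end{pmatrix}.$$

Let $\mathcal G_{ij}$ be the $2\times2$ blocks of $(H-i\eta)^{-1}$, and put $\mathsf g=N^{-1}\sum_i\mathcal G_{ii}$. Then $\operatorname{Im}\mathsf g=v(\eta)1$.

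With $\mathcal S[\mathsf g]=\Theta\mathsf g\Theta^*+\Theta^*\mathsf g\Theta$, Gaussian integration by parts gives

$$\mathbb E\big[(H_0-i\eta-\mathcal S[\mathsf g])\mathsf g\big]=1+O\Big(N^{-2}\,\mathbb E\sum_{i,j}\|\mathcal G_{ij}\|^2\Big)=1+O(N^{-1}\eta^{-2}).$$

The Gaussian Poincaré inequality gives $\mathbb E\|\mathsf g-\mathbb E\mathsf g\|^2=O(N^{-2}\eta^{-4})$. Hence, uniformly for $\eta\ge\eta_N$,

$$(H_0-i\eta-\mathcal S[\mathbb E\mathsf g])\,\mathbb E\mathsf g=1+o(1).$$

The first factor has imaginary part $-\eta-(|a|^2+|b|^2)\mathbb Ev$. It follows that

$$\mathbb Ev\le\|\mathbb E\mathsf g\|\le\frac{2}{(|a|^2+|b|^2)\,\mathbb Ev},$$

so $\mathbb Ev$ is bounded.

Apply Chebyshev's inequality at the scales $2^j\eta_N$. The probability that $v>\mathbb Ev+1$ at one of them is $O(N^{-8/5})$. Since $\eta v(\eta)$ is increasing, almost surely $v\le C$ on $[\eta_N,1]$ for large $N$.

*Conclusion.* Put $L_N(\eta)=\frac1{2N}\log\det(Q^*Q+\eta^2)$, so that $L_N'=v$. Use the inequality $\log(1+y)\le(1+\log(1+y))\,y/(1+y)$ and the bound on $\|Q^{-1}\|$. They give

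$$L_N(\eta_N)-L_N(0)\le C(\log N)\,\eta_Nv(\eta_N)\to0 .$$

Thus $0\le L_N(\eta)-L_N(0)\le C\eta+o(1)$ for fixed $\eta\le1$. Letting $N\to\infty$ and then $\eta\to0$ proves (B1).

### 2. Proof of Lemma 2

By (10), (B1) and Fubini's theorem, almost surely and for almost every $\omega$,

$$\tfrac1N\log|\det(\omega-R_N)|\longrightarrow\log|\det(\omega-\mu)|+\sum_{z(p)=\omega}\Pi(a(p),b(p)).\tag{B2}$$

The eigenvalues stay bounded, so the left side is bounded in $L^2_{\rm loc}$. The convergence therefore holds in $L^1_{\rm loc}$. Taking Laplacians gives convergence of the eigenvalue distribution to a measure $\rho$, where $2\pi M\rho$ is the Laplacian of the right side.

The logarithm of the Fuglede–Kadison determinant is plurisubharmonic [18]. Away from finitely many points, every term in (B2) is thus locally subharmonic. It suffices to show that the term belonging to $p$ has positive Laplacian.

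The hypotheses on $p$ are open and $\operatorname{supp}\rho$ is closed. So we may move $p$ slightly, to avoid the exceptional points and to ensure that $a\neq0$ and that $k=b/a$ has $k'\ne0$.

Put $S=1+|k|^2$ and $w=1/a$. For $|k|\ne1$, the spectrum of $c+kc^*$ is the filled ellipse $\{S\bar y+2ky:\ S|y|^2\le1\}$, and its Brown measure is uniform there [19]. By hypothesis, $w$ lies in the interior of this ellipse. The quadratic potential inside a uniform ellipse gives

$$2\Pi=\log|a|^2+\log S+|\zeta|^2-1,\qquad\text{where } w=\zeta+k\bar\zeta .$$

Set $y=(\bar\zeta-\bar k\zeta)/(1-|k|^2)$. Then $\zeta=\bar y+ky$ and $w=S\bar y+2ky$, so $S|y|^2<1$.

Differentiating $w=\zeta+k\bar\zeta$ and its conjugate gives

$$\xi:=\partial\zeta=\frac{w'-k'\bar\zeta}{1-|k|^2},\qquad\partial\bar\zeta=-\bar k\xi .$$

Hence $\partial|\zeta|^2=(w'-k'\bar\zeta)y$ and $\bar\partial y=(S\bar\xi-\overline{k'y})/(1-|k|^2)$. Therefore

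$$2\,\partial\bar\partial\Pi=S|\xi|^2-2\operatorname{Re}(\bar\xi k'y)+\frac{|k'|^2}{S^2}=S\Big|\xi-\frac{k'y}{S}\Big|^2+\frac{|k'|^2}{S^2}\big(1-S|y|^2\big)>0.\qquad∎$$

## Appendix C: Construction of arcs and wedges

Let $\sigma$ be an antiholomorphic involution of a compact Riemann surface. Call a meromorphic function $u$ *real* if $u\circ\sigma=\bar u$. We use the following consequence of the Riemann–Roch theorem.

**(R)** If a $\sigma$-invariant divisor $D$ has degree at least twice the genus, then $\mathcal L(D)=\{u:\operatorname{div}u\ge-D\}$ has no base points and is spanned by real functions. Consequently, given finitely many points $p$, some real $u\in\mathcal L(D)$ has order exactly $-D(p)$ at each of them.

### 1. Arcs

Take $\delta$ so small that $\phi$ converges on $\Delta=\{|t|<2\delta\}$. Let $X$ be the compact Riemann surface with function field $\mathbb C(t,\phi)$. The series $\phi$ embeds $\Delta$ in $X$. Since $\phi$ is real, $t\mapsto\bar t$ extends to an antiholomorphic involution $\sigma$ of $X$.

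Put $z=t^n+i\phi$. This map is open, and $z(0)$ lies in the closure of the interior of $W(\delta)$. So there is a non-real $p_0\in\Delta$ with $z(p_0)$ in that interior.

Let $D_z$ be the pole divisor of $z$, and put $D=D_z+\sigma D_z+p_0+\sigma p_0$. Choose points $0=t_0<t_1<\dots<t_J<\delta$ with $J$ large. By (R), some real function in $\mathcal L(t_0+\dots+t_J-D)$ has a simple pole at every $t_j$.

Its reciprocal $\chi$ has simple zeros at the $t_j$, no other zeros, and pole divisor at least $D$. Choose its sign so that $\chi'(0)>0$, and put $\lambda=1-\chi/\eta$.

For small $\eta>0$, the set $\{|\lambda|<2\}$ consists of $J+1$ small disjoint discs around the $t_j$. On each disc, $\lambda$ has a holomorphic inverse $\beta_j$ that is real on the real axis. Thus

$$I:=\lambda^{-1}([-1,1])=\bigcup_j\beta_j([-1,1])\subset[0,\delta),\qquad\beta_0([-1,1])=[0,\delta_0]$$

for some $\delta_0>0$. We have $\lambda(0)=1$ and $\lambda'\ne0$ on $I$, with $\lambda'<0$ on $[0,\delta_0]$.

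Apply Lemma 1 with $a=b=1/(2\sqrt2\lambda)$. The condition at the poles of $z$ holds by the choice of $D$. Since $\operatorname{spec}(c+c^*)=[-2\sqrt2,2\sqrt2]$, we get $E=I$ and $\Sigma=\gamma(I)$.

Lemma 2 gives a limit $\rho$. By (10), apart from finitely many exceptions, $z(p)$ is an eigenvalue whenever $2\sqrt2\lambda(p)$ is an eigenvalue of $G+G^T$. The semicircle law now gives $\operatorname{supp}\rho=\gamma(I)$. This proves Lemma 3(i).

### 2. Opening the arcs into circles

Let $Y\to X$ be the double cover defined by $\psi+1/\psi=2\lambda$. It is connected because $\lambda^2-1$ has simple zeros. Lift $\sigma$ to $Y$ by requiring $\psi\circ\sigma=1/\bar\psi$.

The set $\{e^{-1}<|\psi|<e\}$ is a disjoint union of $J+1$ annuli. They have coordinates $\theta\in\mathbb C/2\pi\mathbb Z$, $|\operatorname{Im}\theta|<1$, in which

$$\psi=e^{i\theta},\qquad t=\beta_j(\cos\theta),\qquad\sigma(\theta)=\bar\theta .$$

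Let $O=\{|\psi|=1\}$ be the union of their central circles. On the annuli define

$$h=t^{m-n}\lambda'(t)\sin\theta .$$

This function is holomorphic, and real on $O$.

Let $p_+$ be the point above $p_0$ where $\psi=\infty$. Put $p_-=\sigma p_+$, so that $\psi(p_-)=0$.

*Claim. There is a real meromorphic function $F_0$ on $Y$, with poles only at $p_\pm$, such that $F_0/h$ is holomorphic near $O$ and positive on $O$.*

To see this, let $\mathcal R$ be the algebra of real functions with poles only at $p_\pm$. Apply (R) to $l(p_++p_-)-p$, for $p\in O$ and $l$ large. This shows that $\mathcal R$ separates the points of $O$. By the Stone–Weierstrass theorem, it is dense in $C(O,\mathbb R)$.

Let $D_h$ be the divisor of zeros of $h$ on $O$. Take a real basis $F_1,\dots,F_r$ of $\mathcal L(l(p_++p_-)-D_h)$, with $l$ large. The quotients $F_i/h$ are holomorphic near $O$ and real on $O$. By (R), they have no common zero there.

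Choose $u_i\in\mathcal R$ uniformly close to $F_i/h$ on $O$, and set $F_0=\sum_iu_iF_i$. Then $F_0/h$ is close to $\sum_i(F_i/h)^2>0$, which proves the claim.

Fix an integer $\nu\ge1$ such that $\psi^{4\nu}F_0$ has no pole at $p_-$. For small $\epsilon>0$ put

$$F=\epsilon F_0,\qquad f=\psi^\nu\sqrt{1+\sqrt F},\qquad g=\psi^\nu\sqrt{1-\sqrt F}.$$

These functions are meromorphic on a finite connected branched cover $Z\to Y$. Define $a,b$ by (8), and let $E$ be as in Lemma 1. All estimates below take place on $Y$, and implied constants do not depend on $\epsilon$.

### 3. Away from the circles

Fix an open neighbourhood $\Omega$ of $p_+$ with $z(\Omega)\subset W(\delta)$. On $\{|\psi|\le e^{-1/2}\}$ we have

$$|f|^2,\ |g|^2\le|\psi|^{2\nu}+|\epsilon\psi^{4\nu}F_0|^{1/2}<1$$

for small $\epsilon$. On $\{|\psi|\ge e^{1/2}\}\setminus\Omega$ the function $F_0$ is bounded, so $|f|,|g|>1$ for small $\epsilon$. By Section II B, no point of $E$ lies above either set.

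The poles of $z$ lie in these two sets and differ from $p_\pm$. Near each of them, either $\psi$ or $1/\psi$ is $O(1/\lambda)=O(1/z)$. Hence either $f,g$ or $1/f,1/g$ are $O(1/z)$, and so are $a,b$. This is the condition at infinity in Lemma 1.

The function $F$ is nonconstant, because it changes sign on $O$. So $(b/a)^2=(1-\sqrt F)/(1+\sqrt F)$ is nonconstant, and $\{|a|=|b|\}$ has zero area. These are the conditions in Lemma 2.

### 4. Near the circles

Write $\theta=s-iy$, with $s$ real and $|y|\le\frac12$. Then $|\psi|=e^y$, and $|F|\le\frac12$ for small $\epsilon$. We have

$$\frac{|f|^2+|g|^2}{2}=e^{2\nu y}d(F),\qquad|fg|^2=e^{4\nu y}|1-F|,\qquad d(F)^2=\frac{1+|F|+|1-F|}{2}.$$

By (9), the points above $\theta$ belong to $E$ exactly when

$$\ell_-(F)\le2\nu y\le\ell_+(F),\tag{C1}$$

where $\ell_-=-\log d$ and $\ell_+=\log d-\log|1-F|$. For real $F$ these functions satisfy

$$\begin{aligned}&\ell_-=0,\quad F\le\ell_+\le2F&&\text{if }0\le F\le\tfrac12,\\&F/2\le\ell_-=\ell_+\le0&&\text{if }-\tfrac12\le F\le0.\end{aligned}$$

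Both functions are Lipschitz on the disc $|F|\le\frac12$. Also $F(s-iy)=F(s)+O(\epsilon|y|)$. For small $\epsilon$, therefore,

$$|\ell_\pm(F(s-iy))-\ell_\pm(F(s))|\le\nu|y| .$$

If $F(s)\ge0$, then (C1) forces $0\le\nu y\le2F(s)$. If $F(s)\le0$, it forces $F(s)/2\le\nu y\le0$. Since $F/h$ is positive and of order $\epsilon$ on $O$, every point of $E$ in the annuli satisfies

$$y=u\,h(s)\quad\text{for some }0\le u\le C\epsilon .\tag{C2}$$

Conversely, suppose $0<3\nu y<F(s)$. Then both inequalities in (C1) are strict. Also $\operatorname{Re}F(s-iy)>0$, which gives $|f|\ne|g|$. In particular $E\neq\emptyset$, and Lemmas 1 and 2 apply.

Apart from the finitely many poles of $a$ and $b$, Lemma 2 places the images of these points in $\operatorname{supp}\rho$. The support is closed, so there is $u_0\in(0,C\epsilon]$ such that

$$z\big(s-iuh(s)\big)\in\operatorname{supp}\rho\quad\text{whenever }h(s)>0\text{ and }0\le u\le u_0 .\tag{C3}$$

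### 5. The image in the spectral plane

Take a point satisfying (C2), and now write $t=\beta_j(\cos s)\in I$. Since $y=O(u|\sin s|)$,

$$\cos(s-iy)-\cos s=iy\sin s\,(1+O(u)).$$

We have $\beta_j'(\cos s)\lambda'(t)=1$. So the point lies above

$$\tilde t=t+iu\,t^{m-n}\big(1-\lambda(t)^2\big)(1+O(u))\in\Delta .$$

On $I$ we have $0\le1-\lambda(t)^2=O(t)$, and hence $\tilde t=t(1+O(u))$. If $t=0$, then $z=0$. Suppose $t>0$.

Put $\kappa(t)=\phi'(t)/(nt^{n-1})$. This function is holomorphic on $\Delta$ and real on the real axis, and $\gamma'(t)=nt^{n-1}(1+i\kappa(t))$. Therefore

$$z=\gamma(\tilde t)=\gamma(t)+iw\,(1+i\kappa(t))+O(uw),$$

where $w=nu\,t^{m-1}(1-\lambda(t)^2)$ satisfies $0\le w=O(ut^n)$.

Define $T>0$ by $T^n=\operatorname{Re}z$. Then $T^n-t^n=-w\kappa(t)+O(uw)$. The mean value theorem gives $\phi(T)-\phi(t)=-w\kappa(t)^2+O(uw)$, and so

$$\operatorname{Im}z-\phi(T)=w\big(1+\kappa(t)^2+O(u)\big).$$

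We conclude that $z=\gamma(T)+ivT^m$, with

$$T=t(1+O(u)),\qquad v\asymp u\,\frac{1-\lambda(t)^2}{t}.\tag{C4}$$

Here $\asymp$ means equality up to a factor between two positive constants.

For small $\epsilon$, Eq. (C4) gives $T,v\in[0,\delta]$, because $\max I<\delta$. Together with $z(\Omega)\subset W(\delta)$, this proves $\Sigma\subset W(\delta)$.

For the other inclusion, take $j=0$ and $0<t\le\delta_0/2$. Choose $s\in(-\pi,0)$ with $\cos s=\lambda(t)$. Then $h(s)>0$, so (C3) applies.

On this range of $t$, the ratio $(1-\lambda^2)/t$ is bounded below. By (C4), the continuous map $(t,u)\mapsto(T,v)$ therefore satisfies, for some $v_0>0$,

$$t/2\le T\le2t,\qquad v(t,0)=0,\qquad v(t,u_0)\ge v_0 .$$

Let $0<T_*\le\delta_0/4$ and $0\le v_*\le v_0$, and consider the rectangle $[T_*/2,2T_*]\times[0,u_0]$. The function $T-T_*$ is nonpositive on its left side and nonnegative on its right side. The function $v-v_*$ is nonpositive on the bottom and nonnegative on the top. By the Poincaré–Miranda theorem, they have a common zero.

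Thus $\gamma(T_*)+iv_*T_*^m\in\operatorname{supp}\rho$. The support is closed, so it also contains $0$. This proves Lemma 3(ii) with $\delta'=\min(\delta_0/4,v_0)$. ∎

## References

[1] R. M. May, Nature **238**, 413 (1972).

[2] H.-J. Sommers, A. Crisanti, H. Sompolinsky and Y. Stein, Phys. Rev. Lett. **60**, 1895 (1988).

[3] J. W. Baron and T. Galla, Nat. Commun. **11**, 6032 (2020).

[4] N. Patil, F. Aguirre-López and J.-P. Bouchaud, *The spectral boundary of block structured random matrices*, arXiv:2312.11149.

[5] J. Alt, L. Erdős, T. Krüger and Y. Nemish, *Location of the spectrum of Kronecker random matrices*, arXiv:1706.08343.

[6] L. Erdős, T. Krüger and D. Renfrew, *Randomly coupled differential equations with elliptic correlations*, arXiv:1908.05178.

[7] A. Miyagawa, *The spectra of polynomials in free (semi)circular operators*, arXiv:2603.19528.

[8] B. Collins, Y. Kitagawa, A. Miyagawa, W. Yuan and P. Zhong, *Brown measures and spectral convergence for arbitrary GUE polynomials*, arXiv:2611.12785.

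[9] Y. Han, *Universality of Brown measure convergence for non-Gaussian matrix polynomials with adjoints*, arXiv:2611.20657.

[10] P. Bousseyroux, *R-transforms for non-Hermitian block random matrices: a spherical integral approach*, arXiv:2609.31730.

[11] R. Shah and E. Zeng, *Spectra of random polynomial matrices: the petaloid law*, arXiv:2609.40232.

[12] J. Alt and T. Krüger, *Brown measures of deformed $L^\infty$-valued circular elements*, arXiv:2409.15405.

[13] A. Beauville, M. S. Narasimhan and S. Ramanan, J. Reine Angew. Math. **398**, 169 (1989).

[14] R. E. Kalman, J. SIAM Control Ser. A **1**, 152 (1963).

[15] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry* (Springer, 1998).

[16] H. Schultz, Probab. Theory Relat. Fields **131**, 261 (2005).

[17] C. Male, Probab. Theory Relat. Fields **154**, 477 (2012).

[18] L. G. Brown, *Lidskii's theorem in the type II case*, in *Geometric Methods in Operator Algebras* (Longman, 1986).

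[19] P. Biane and F. Lehner, Colloq. Math. **90**, 181 (2001).
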